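\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\X{\mbox{\boldmath $X$}}
\def\Y{\mbox{\boldmath $Y$}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}

\begin{document}

\title{\bf Consistent Density Estimates Can Have Monotone Risk in Kullback-Leibler Loss, and in No Other Regular Csisz\'ar Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cross-validation Bayes factor finds evidence that two densities are equal when an estimate from pooled data beats estimates from the separate samples. We determine when more data can be guaranteed to help. Any density estimator can be converted to one whose Kullback-Leibler risk is nonincreasing in the sample size $n\ge2$ at every density. For fixed $\theta<1$, the new risk is at most $O(\log n/n)$ above the smallest risk that the original estimator attains with $\theta n$ or fewer observations, and this order is optimal. In contrast, no consistent estimator has monotone risk in any other regular Csisz\'ar divergence, where regular means that the generator has a unique zero and satisfies a doubling condition. In $L_1$ or squared Hellinger loss, given $c<2$, every consistent estimator has a density at which its risk rises infinitely often by the factor $c$. The constant 2 is sharp. As an application, for equal sample sizes and growing training sets, any density estimator yields a cross-validation Bayes factor that is consistent under the null hypothesis uniformly over all densities. It is also consistent under every alternative at which the estimator's Kullback-Leibler risks tend to 0.
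\end{abstract}

\section{Introduction}\label{intro}

In most of statistics, the belief that more data give a better estimate plays no formal role. In the two-sample test of Merchant, Hart and Choi (2020) it is the source of all evidence for the null hypothesis. Their cross-validation Bayes factor (CVBF), which extends a proposal of Hart and Choi (2017), estimates one density from each of two training samples and a third from the pooled training data. Validation data then decide between the separate estimates and the pooled one. If the populations are the same, all three estimates have the same target, and the only advantage of the pooled estimate is its sample size. Merchant et al.\ identify this mechanism in their Remark R2. They support it with expansions of Hall (1987) for kernel estimates of twice differentiable densities with power tails. They also suggest substituting improved density estimates, for which such expansions need not be available.

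This raises a basic question. Can a good density estimator be guaranteed to improve with sample size, no matter what the density is? We show that the answer depends on the loss. For Kullback-Leibler loss, on which Bayes factors are based, it is yes: {\it every} estimator can be made monotone, at the cost of an arbitrarily small fraction of the sample and an additive term of order $\log n/n$. For every other regular Csisz\'ar divergence it is no: monotonicity is incompatible with consistency, even for densities on $[0,1]$ that are bounded away from 0 and $\infty$. The negative result covers $L_1$, Hellinger, chi-squared and reversed Kullback-Leibler loss.

The corresponding question in classification has a long history. Devroye, Gy\"orfi and Lugosi (1996) conjectured that no universally consistent classifier has an error probability that is monotone for all distributions. Pestov (2022) disproved the conjecture. Bousquet et al.\ (2022), whose work is the closest to ours, showed that any classifier can be made monotone at the cost of a constant fraction of the sample and a vanishing additive term. Mhammedi (2021) obtained monotonicity with high probability for bounded losses. These results rely on boundedness, which Kullback-Leibler loss lacks. Viering, Mey and Loog (2019) asked which learning rules are monotone, and Loog, Viering and Mey (2019) showed that maximum likelihood density estimates need not be. Sellke and Yin (2025) proved that they are monotone in correctly specified Gaussian and gamma models. We know of no earlier result that makes an arbitrary density estimator monotone, or that rules out consistent monotone density estimation for some loss. Our results show that the analog of the Devroye-Gy\"orfi-Lugosi conjecture is {\it true} for density estimation under regular Csisz\'ar divergences, with Kullback-Leibler loss as the only exception.

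Section \ref{method} relates monotonicity to CVBFs and constructs the monotone estimator. Section \ref{kl} establishes its properties and shows that its cost has the smallest possible order. Other losses are treated in Section \ref{loss}. In Section \ref{cons} we return to the two-sample problem and prove Bayes consistency. Two lemmas are proved in the Appendix.

\section{Methodology}\label{method}

An {\it estimator} is a sequence $A=(A_n)$ such that $A_n(\,\cdot\,|x_1,\ldots,x_n)$ is a finite-valued probability density on $\R^d$, jointly measurable in all its arguments. Write $KL(f,q)=\int f\log(f/q)$. For a random sample $X_1,\ldots,X_n$ from $f$, the risk is
$$
R_n(A,f)=E\,KL\big(f,A_n(\,\cdot\,|X_1,\ldots,X_n)\big)\in[0,\infty].
$$
We call $A$ {\it monotone} if $R_{n+1}(A,f)\le R_n(A,f)$ for all $n\ge2$ and all $f$.

To see the connection with testing, take independent samples of sizes $m$ and $n$ from $f$ and $g$. Split them into training sets $\X_T$, $\Y_T$ of sizes $r$, $s$ and validation sets $\X_V$, $\Y_V$. When all tuning is done within the training data, the CVBF based on $A$ is
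$$
\prod_{x\in\X_V}\frac{A_r(x|\X_T)}{A_{r+s}(x|\X_T,\Y_T)}\prod_{y\in\Y_V}\frac{A_s(y|\Y_T)}{A_{r+s}(y|\X_T,\Y_T)}.
$$
If $f\equiv g$ and the risks are finite, its logarithm has expectation
\begin{equation}\label{expect}
(m-r)\big[R_{r+s}(A,f)-R_r(A,f)\big]+(n-s)\big[R_{r+s}(A,f)-R_s(A,f)\big].
\end{equation}
A strictly decreasing risk makes (\ref{expect}) negative for every choice of sample sizes. On the other hand, if $R_{r+s}(A,f)>R_r(A,f)$, then (\ref{expect}) tends to $+\infty$ with $m$ when $n$, $r$ and $s$ are fixed. Additional validation data then supply evidence for the wrong hypothesis.

Our construction uses two rules for combining fixed densities by means of a block of observations $Z_1,\ldots,Z_b$. The {\it selection rule} combines $g_0,\ldots,g_K$, where $g_0>0$, into
\begin{equation}\label{select}
S(x)=\frac1{b+1}\sum_{i=0}^b\frac{\sum_{k=0}^Kg_k(x)\prod_{l\le i}g_k(Z_l)}{\sum_{k=0}^K\prod_{l\le i}g_k(Z_l)}.
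\end{equation}
The {\it update rule} combines two positive densities $p$ and $q$. With $p_w=wp+(1-w)q$, it is the predictive density under a uniform prior for $w$:
\begin{equation}\label{update}
U(x)=\frac{\int_0^1p_w(x)\prod_{i=1}^bp_w(Z_i)\,dw}{\int_0^1\prod_{i=1}^bp_w(Z_i)\,dw}.
\end{equation}
Both $S$ and $U$ are positive densities.

Now let $A$ be any estimator. Choose positive integers $b_1,b_2,\ldots$ with $\sum_j1/b_j<\infty$, and put $t_0=0$ and $t_j=b_1+\cdots+b_j$. Set $X_1$ and $X_2$ aside, write $Z_i=X_{i+2}$, and let block $j$ consist of the $Z_i$ with $t_{j-1}<i\le t_j$. Let $\hat p_0=\hat q_0$ be the standard normal density. For $j\ge1$, use block $j$ to compute two densities:
\begin{itemize}
\item the {\it challenger} $\hat q_j$, by applying (\ref{select}) to $\hat p_0$ and the densities $A_k(\,\cdot\,|Z_1,\ldots,Z_k)$, $1\le k\le t_{j-1}$;
\item the {\it incumbent} $\hat p_j$, by applying (\ref{update}) to $\hat p_{j-1}$ and $\hat q_{j-1}$.
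\end{itemize}

The final step is a small tilt. For $n\ge2$ let $j(n)$ be the largest $j$ with $t_j\le n-2$, and define
$$
\epsilon_n=\frac{\log(n+1)}n+\sum_{i>j(n)}\frac1{b_i},\qquad \tau_n=(1-e^{-2\epsilon_n})^{1/2}.
$$
Let $\sigma=1$ if the first coordinate of $X_1$ exceeds that of $X_2$, and $\sigma=-1$ otherwise. Let $\omega_j(x)=1$ if the first coordinate of $x$ exceeds its median under $\hat p_j$, and $\omega_j(x)=-1$ otherwise. Our estimator is
\begin{equation}\label{M}
M_n(x)=\hat p_{j(n)}(x)\big[1+\sigma\tau_n\omega_{j(n)}(x)\big].
\end{equation}
This is a positive density, since $\int\hat p_j\omega_j=0$ and $\tau_n<1$.

Some features of the construction deserve comment.
\begin{itemize}
\item Interchanging $X_1$ and $X_2$ almost surely reverses $\sigma$, and it changes nothing else. If $M_n^+$ and $M_n^-$ are the two versions of (\ref{M}), then for {\it every} $x$,
\begin{equation}\label{tilt}
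\tfrac12\big[\log M_n^+(x)+\log M_n^-(x)\big]=\log\hat p_{j(n)}(x)-\epsilon_n.
\end{equation}
The cost of the tilt is therefore known exactly, although $f$ is unknown.
\item The comparison of incumbent and challenger on fresh blocks comes from Bousquet et al.\ (2022). So does the idea of paying for bad updates by gradually withdrawing a handicap. The ingredients needed here are the exact handicap (\ref{tilt}) and an update whose cost is at most $1/b$ with no bound on the loss.
\item The estimator uses no external randomization, but it does depend on the order of the observations.
\end{itemize}

\section{Monotonicity of Kullback-Leibler risk}\label{kl}

\subsection{Risk of the proposed estimator}

In the next two lemmas the densities being combined are fixed, and $Z_1,\ldots,Z_b$ is a random sample from an arbitrary density $f$.

\begin{lemma}\label{lemS}
The rule (\ref{select}) satisfies
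$$
E\,KL(f,S)\le\min_kKL(f,g_k)+\frac{\log(K+1)}{b+1}.
$$
\end{lemma}

\begin{lemma}\label{lemU}
For the rule (\ref{update}), define
$$
W=\max\Big\{1,\ \int f\sqrt{p/U},\ \int f\sqrt{q/U}\Big\}^2.
$$
Then $E(W)\le1+1/(b+1)$, and
$$
E\,KL(f,U)\le\min\{KL(f,p),KL(f,q)\}+\frac1{b+1}.
$$
\end{lemma}

Lemma \ref{lemS} is the progressive mixture bound of Barron (1987), Catoni (1997) and Yang (2000); see Compton et al.\ (2026) for recent work on combining densities. The update rule is the two-asset universal portfolio of Cover (1991), and Lemma \ref{lemU} extends a classical calculation for Laplace's rule of succession.

\begin{theorem}\label{main}
Let $A$ be any estimator and let $M$ be defined by (\ref{M}). The following hold for every density $f$ on $\R^d$.
\begin{itemize}
\item[(a)] The sequence $R_n(M,f)-n^{-1}\log(n+1)$, $n\ge2$, is nonincreasing. Hence $M$ is monotone, and its risk decreases strictly once it is finite.
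\item[(b)] Let $0<\theta<1$ and $b_j=\lceil\theta^{-j/4}\rceil$. There are constants $C$ and $n_0$, depending only on $\theta$, such that
$$
R_n(M,f)\le\min_{1\le k\le\theta n}R_k(A,f)+C\,\frac{\log n}n,\qquad n\ge n_0.
$$
\item[(c)] Let $b_j=\lceil e^{\sqrt j}\rceil$. There are absolute constants $C$ and $n_0$ such that
$$
R_n(M,f)\le\min_{1\le k\le n-Cn/\log n}R_k(A,f)+C\,\frac{\log^2n}n,\qquad n\ge n_0.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Put $\rho_j=E\,KL(f,\hat p_j)$. The sign $\sigma$ is uniform on $\{-1,1\}$ and independent of the $Z_i$. Thus (\ref{tilt}) gives
\begin{equation}\label{exact}
R_n(M,f)=\rho_{j(n)}+\epsilon_n.
\end{equation}
The densities combined at stage $j$ are independent of block $j$, so both lemmas apply conditionally on the earlier blocks. Lemma \ref{lemU} gives $\rho_j\le\rho_{j-1}+1/b_j$. Hence $\rho_j+\sum_{i>j}1/b_i$ is nonincreasing in $j$, and (a) follows from (\ref{exact}).

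Lemma \ref{lemU} also gives $\rho_j\le E\,KL(f,\hat q_{j-1})+1/b_j$. Applying Lemma \ref{lemS} to $\hat q_{j-1}$, we obtain, for $j=j(n)\ge3$,
\begin{equation}\label{general}
R_n(M,f)\le\min_{1\le k\le t_{j-2}}R_k(A,f)+\frac{\log n}{b_{j-1}}+\sum_{i\ge j}\frac1{b_i}+\frac{\log(n+1)}n.
\end{equation}
Note that $t_j<n\le t_{j+1}+1$. In case (b), $t_{j-2}/t_{j+1}\to\theta^{3/4}>\theta$. Moreover $b_{j-1}$ is of order $n$, and the sum in (\ref{general}) is $O(1/n)$. In case (c), $t_j\sim2\sqrt j\,e^{\sqrt j}$, so $b_{j-1}$ and $b_{j+1}$ are of order $n/\log n$. Then $n-t_{j-2}\le3b_{j+1}+1=O(n/\log n)$, and the sum is $O(\sqrt j\,e^{-\sqrt j})=O(\log^2n/n)$.
\end{proof}

Suppose that $R_n(A,f)\sim C_fn^{-a}$ with $C_f>0$ and $0<a<1$, as is typical in nonparametric estimation. Part (c) then gives $R_n(M,f)\le(1+o(1))R_n(A,f)$. Neither the rate nor its leading constant is sacrificed.

\subsection{The price of monotonicity}

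Without monotonicity, the risk $R_{\lfloor\theta n\rfloor}(A,f)$ could be matched exactly by discarding data. The next result shows that monotonicity itself forces an additive term of the order found in Theorem \ref{main}(b).

\begin{theorem}\label{price}
For each $0<\theta\le1$ there is an estimator $A$ on $\R$ with the following property. Suppose that $B$ is monotone and that
$$
R_n(B,f)\le R_{\lfloor\theta n\rfloor}(A,f)+\delta_n
$$
for all $f$ and all $n\ge n_0$. Then $\max_{n/2\le l\le n}\delta_l\ge\log n/(208\,n)$ for all large $n$.
\end{theorem}

\begin{proof}
Let $\zeta_1,\zeta_2,\ldots$ be the Rademacher functions on $[0,1]$. Put $g_k=1+a_k\zeta_k$ on $[0,1]$, where $a_k=[\theta\log k/(12k)]^{1/2}$, and let $A_k=g_k$ regardless of the data.

Let ${\cal K}=\{\lfloor\theta l\rfloor:n/2\le l\le n\}$ and $\delta=\max_{n/2\le l\le n}\delta_l$. For large $n$, the set ${\cal K}$ has at least $\theta n/3$ elements, all lying in $[\theta n/3,\theta n]$. Therefore, for large $n$,
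$$
a^2:=\frac{\log n}{13n}\le a_k^2\le\frac{\log n}{4n},\qquad k\in{\cal K}.
$$
If $k=\lfloor\theta l\rfloor$ with $n/2\le l\le n$, monotonicity gives $R_n(B,g_k)\le R_l(B,g_k)\le\delta$.

For distinct $k,k'\in{\cal K}$ we have $\|g_k-g_{k'}\|_1=\max(a_k,a_{k'})\ge a$. The Kullback-Leibler divergence between a sample of size $n$ from $g_k$ and a uniform sample is at most $na_k^2\le\frac14\log n$. By Fano's inequality, any rule for identifying $k\in{\cal K}$ has maximal error probability at least
$$
1-\frac{\frac14\log n+\log2}{\log|{\cal K}|},
$$
which exceeds $1/2$ for large $n$. Apply this to the rule that picks the $g_k$ nearest to $B_n$ in $L_1$. For some $k\in{\cal K}$, the event $\|B_n-g_k\|_1\ge a/2$ has probability at least $1/2$ under $g_k$. Pinsker's inequality now yields $\delta\ge R_n(B,g_k)\ge a^2/16$.
\end{proof}

\section{Choice of loss function}\label{loss}

Kullback-Leibler loss is usually regarded as less well behaved than $L_1$ loss. For example, kernel estimates are $L_1$ consistent for every density when $h\to0$ and $nh\to\infty$ (Devroye 1983a), whereas their Kullback-Leibler risk can be infinite. For monotonicity the comparison goes the other way.

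We work on $\R$ and consider the Csisz\'ar divergences
$$
D(f,q)=\int_{f>0}f\,\varphi(q/f)+\varphi_\infty\int_{f=0}q,
$$
where $\varphi_\infty=\lim_{u\to\infty}\varphi(u)/u$ and $\infty\cdot0=0$. We call $D$ {\it regular} if the following assumptions hold.
\begin{itemize}
\item[A1.] The function $\varphi$ is finite, nonnegative and convex on $(0,\infty)$, and its only zero is at 1. We set $\varphi(0)=\varphi(0+)$, which may be infinite.
\item[A2.] For some constant $C$, $\varphi(cu)\le C[1+\varphi(u)]$ whenever $u>0$ and $1/2\le c\le2$.
\end{itemize}
Kullback-Leibler loss corresponds to $\varphi(u)=u-1-\log u$. Other regular examples are $L_1$ loss, $|u-1|$; squared Hellinger loss, $(\sqrt u-1)^2$; reversed Kullback-Leibler loss, $u\log u-u+1$; and the two chi-squared losses, $(u-1)^2$ and $(u-1)^2/u$.

Let $\cD$ be the class of densities supported on $[0,1]$ and bounded away from 0 and $\infty$ there. For an estimator $A$, write $\cR_n(f)=E\,D(f,A_n)$. We call $A$ {\it consistent} if $\cR_n(f)\to0$ for every $f\in\cD$ that is a step function with finitely many steps. This is much weaker than universal consistency.

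Put $\ell(a,y)=a\varphi(y/a)$ and define
\begin{equation}\label{kappa}
\kappa=\sup\frac{E\,\ell\big(\xi,E(\xi|V)\big)}{E\,\ell\big(\xi,E(\xi)\big)}.
\end{equation}
The supremum is over pairs $(\xi,V)$ of random variables taking finitely many values, with $\xi$ positive and nonconstant. Taking $V$ constant shows that $\kappa\ge1$. One may think of $\kappa$ as the largest factor by which the approximation error of a histogram can grow when its bins are subdivided.

\begin{theorem}\label{only}
Assume A1 and A2.
\begin{itemize}
\item[(a)] Unless $D$ is a multiple of $KL$, we have $\kappa>1$.
\item[(b)] Let $A$ be consistent and $0<c<\kappa$. There are a density $f\in\cD$ and powers of two $n_1<n_1'<n_2<n_2'<\cdots$ such that
$$
c\,\cR_{n_i}(f)<\cR_{n_i'}(f)<\infty\quad\hbox{for all }i.
$$
\item[(c)] A consistent estimator whose risk is nonincreasing in $n\ge2$ at every $f\in\cD$ exists if and only if $D$ is a multiple of $KL$.
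\end{itemize}
\end{theorem}

The density in (b) oscillates on two widely separated scales. At sample size $n_i$ both oscillations are invisible. At sample size $n_i'$, consistency forces the estimator to follow the coarser one, but the finer one is still invisible and is arranged to make this a mistake. Hiding structure at fine scales is familiar from slow-rate theorems such as that of Devroye (1983b). Part (a) is related to two known facts. Conditional means are optimal predictors only for Bregman losses (Banerjee, Guo and Wang 2005), and among Csisz\'ar divergences between probability distributions the Bregman property singles out Kullback-Leibler divergence (Amari 2009). We give a direct proof that does not assume differentiability.

\subsection{Proof of Theorem \ref{only}}

{\it Part (a).} Suppose that $\kappa=1$. The function $\psi(a)=\ell(a,1)$ is convex on $(0,\infty)$, so it is differentiable on a set $\Omega$ with countable complement. Let $\xi_1$ and $\xi_2$ have mean 1 and take finitely many values in $\Omega$. Let $V$ be independent of them and uniform on $\{1,2\}$. For $|t|<1$, put $\xi=(1+t)\xi_1$ if $V=1$ and $\xi=(1-t)\xi_2$ if $V=2$. Since $\ell$ is homogeneous of degree one, $\kappa=1$ implies
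$$
E\psi\big((1+t)\xi_1\big)+E\psi\big((1-t)\xi_2\big)-(1+t)E\psi(\xi_1)-(1-t)E\psi(\xi_2)\ge0.
$$
Equality holds at $t=0$, so the derivative vanishes there. Thus $E\chi(\xi_1)=E\chi(\xi_2)$, where $\chi(a)=a\psi'(a)-\psi(a)$. Call this common value $c_0$.

Taking $\xi_1$ to be supported on two points $a<1<a'$ of $\Omega$ gives
$$
\frac{\chi(a)-c_0}{a-1}=\frac{\chi(a')-c_0}{a'-1}.
$$
Both sides must equal a constant $c_1$, so $\chi(a)=c_0+c_1(a-1)$ almost everywhere. The function $\psi(a)/a=\varphi(1/a)$ is locally absolutely continuous, with derivative $\chi(a)/a^2$. Integration gives $\varphi(u)=-c_1\log u+(c_1-c_0)u+c_2$. By A1, $\varphi(1)=\varphi'(1)=0$, and hence $\varphi(u)=c_1(u-1-\log u)$ with $c_1>0$.

\medskip\noindent
{\it Part (b).} Repeated use of A2 shows that, for each $L\ge1$,
\begin{equation}\label{dom}
\ell(a,y)\le C_L[1+\ell(a',y)],\qquad a,a'\in[1/L,L],\quad y\ge0.
\end{equation}
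Write $e(q)=\varphi_\infty\int_{\R\setminus[0,1]}q$. The uniform density has finite risk for all large $n$, and we consider only such $n$. The function
$$
H(x,x_1,\ldots,x_n)=1+\ell\big(1,A_n(x|x_1,\ldots,x_n)\big)+e\big(A_n(\,\cdot\,|x_1,\ldots,x_n)\big)
$$
is then integrable over $[0,1]^{n+1}$.

A {\it profile} is a positive function $F(x,u)$ on $[0,1]\times[0,1]^k$, $k\ge0$, that integrates to 1 and is constant on the cells of a finite rectangular grid. The variable $u$ represents structure that is too fine to observe. Put $\bar F(x)=\int F(x,u)\,du$, and define
$$
D(F,q)=\iint\ell\big(F(x,u),q(x)\big)\,du\,dx+e(q),\qquad \cR_n(F)=E\,D(F,A_n),
$$
where the sample is drawn from $\bar F$. For $k=0$ these agree with the earlier definitions. We need three facts.

\medskip\noindent
{\it Fact 1. For each profile $F$, $\cR_n(F)\to D(F,\bar F)$ as $n\to\infty$.}

Consistency at $\bar F$ means that $E\int_0^1\ell(\bar F,A_n)\to0$ and $E\,e(A_n)\to0$. By A1, $A_n(x)\to\bar F(x)$ in measure, jointly in $x\in[0,1]$ and the data sequence. Hence $\ell(F,A_n)\to\ell(F,\bar F)$ in measure. By (\ref{dom}), $\ell(F,A_n)\le C[1+\ell(\bar F,A_n)]$, and this bound converges in mean. Fact 1 follows from the generalized dominated convergence theorem.

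\medskip\noindent
{\it Fact 2. Let $F(x,v,u)$ be a profile with $v$ scalar, and put $F_N(x,u)=F(x,\{Nx\},u)$, where braces denote the fractional part. For fixed $n$, $\cR_n(F_N)\to\cR_n(F)$ as $N\to\infty$ through integers for which $F_N$ integrates to 1.}

For $z=(x,x_1,\ldots,x_n)$ and ${\bf v}=(v_0,\ldots,v_n)$ in $[0,1]^{n+1}$, let
$$
\Psi(z,{\bf v})=\Big[\int\ell\big(F(x,v_0,u),A_n(x)\big)\,du+e(A_n)\Big]\prod_{i=1}^n\int F(x_i,v_i,u)\,du,
$$
where $A_n$ is computed from $x_1,\ldots,x_n$. Then $\cR_n(F_N)=\int\Psi(z,\{Nz\})\,dz$ and $\cR_n(F)=\iint\Psi(z,{\bf v})\,d{\bf v}\,dz$. The function $\Psi$ is a finite sum of terms $h(z)I_Q({\bf v})$, where $Q$ is a box and, by (\ref{dom}), $0\le h\le CH$. The Riemann-Lebesgue lemma for periodic functions states that, for integrable $h$,
$$
\int h(z)I_Q(\{Nz\})\,dz\to|Q|\int h(z)\,dz.
$$
(This is clear for continuous $h$ and extends by $L_1$ approximation.) Summing over the boxes proves Fact 2.

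\medskip\noindent
{\it Fact 3. For fixed $n$ and $L$, $\cR_n$ is $L_1$ continuous on the densities in $\cD$ with values in $[1/L,L]$.}

The integrand defining the risk is bounded by a fixed multiple of $H$, so this follows from dominated convergence.

\medskip
Now choose $(\xi,V)$ for which the ratio in (\ref{kappa}) exceeds $c$. By continuity we may assume that all probabilities are rational, and by homogeneity that $E(\xi)=1$. We can then represent the pair by a positive function $G(v,u)$ on the unit square that is constant on the cells of a regular $K\times K$ grid, with $v$ determining $V$. This function integrates to 1. With $\bar G(v)=\int G(v,u)\,du$, it satisfies
$$
\beta:=\iint\ell\big(G(v,u),\bar G(v)\big)\,du\,dv\ >\ c\alpha,\qquad\alpha:=\iint\ell\big(G(v,u),1\big)\,du\,dv.
$$
Fix $L$ such that $1/L\le G\le L$.

We construct step densities $f_i$ with values in $[1/L,L]$, starting from $f_0=1$, together with numbers $\delta_i$ such that $f_i=1$ on $[0,\delta_i/2)$. Take $\delta_1=1$. For $i>1$, let $\delta_i\le\delta_{i-1}/2$ be a power of $1/2$. By Fact 3 we can take it so small that the $i-1$ inequalities already obtained hold for every density with values in $[1/L,L]$ that equals $f_{i-1}$ outside $[0,\delta_i)$.

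Let $J=[\delta_i/2,\delta_i)$ and choose $\gamma$ with $|J|\alpha<\gamma<|J|\beta/c$. Define $F(x,v,u)=G(v,u)$ for $x\in J$, and $F(x,v,u)=f_{i-1}(x)$ otherwise. We make four choices in order.
\begin{enumerate}
\item We have $\bar F=f_{i-1}$ and $D(F,\bar F)=|J|\alpha$. By Fact 1 there is a power of two $n_i$, larger than all sample sizes used so far, with $\cR_{n_i}(F)<\gamma$.
\item If $N$ is a multiple of $2/\delta_i$, then $J$ consists of whole periods of $\{Nx\}$. Hence $F_N$ is a profile and $D(F_N,\bar F_N)=|J|\beta$. By Fact 2 we can choose such an $N$ with $\cR_{n_i}(F_N)<\gamma$.
\item By Fact 1 there is a power of two $n_i'>n_i$ with $\cR_{n_i'}(F_N)>c\gamma$.
\item If $N'$ is a multiple of $KN$, then $f_i(x)=F_N(x,\{N'x\})$ is a step density. By Fact 2 we can choose $N'$ so that $\cR_{n_i}(f_i)<\gamma$ and $\cR_{n_i'}(f_i)>c\gamma$.
\end{enumerate}
Thus $c\,\cR_{n_i}(f_i)<\cR_{n_i'}(f_i)$, and $f_i$ differs from $f_{i-1}$ only on $J$.

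The pointwise limit $f$ of the $f_i$ is a density with values in $[1/L,L]$. It equals $f_i$ outside $[0,\delta_{i+1})$, so it satisfies all the inequalities. Its risks are finite because $H$ is integrable.

\medskip\noindent
{\it Part (c).} If $D$ is not a multiple of $KL$, apply (a), and then (b) with $c=1$. For the converse, let $A_n$ be the histogram on $[0,1]$ with $\lceil\sqrt n\,\rceil$ equal bins and 1 added to each count. Its Kullback-Leibler risk tends to 0 at every $f\in\cD$ (Barron, Gy\"orfi and van der Meulen 1992). Theorem \ref{main}(a) and (b) convert it to a consistent monotone estimator. \hfill$\Box$

\medskip
Since $n_i$ and $n_i'$ are powers of two, part (b) with $c=1$ shows that $\cR_{2r}(f)>\cR_r(f)$ for infinitely many $r$. So for any regular divergence other than a multiple of $KL$, pooling two equal samples must sometimes hurt a consistent estimator. By Fact 3, any finite number of these inequalities also hold at a density that is infinitely differentiable on $[0,1]$.

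\subsection{$L_1$ and Hellinger loss}

For these two losses we can determine exactly how large an increase in risk must be tolerated.

\begin{theorem}\label{two}
For $L_1$ loss and for squared Hellinger loss, $\kappa=2$. Moreover, there is an estimator such that, for both losses and every density $f$ on $[0,1]$,
$$
\cR_n(f)\to0\quad\hbox{and}\quad\limsup_{n\to\infty}\ \sup_{n'>n}\frac{\cR_{n'}(f)}{\cR_n(f)}\le2.
$$
\end{theorem}

\begin{proof}
For both losses, every integrable $\xi\ge0$ with mean $\mu$ satisfies
\begin{equation}\label{factor}
E\,\ell(\xi,\mu)\le2E\,\ell(\xi,y)\quad\hbox{for all }y\ge0.
\end{equation}
For $\ell(a,y)=|a-y|$ this is the triangle inequality. For $\ell(a,y)=(\sqrt a-\sqrt y)^2$, the left side is $2\sqrt\mu(\sqrt\mu-E\sqrt\xi)\le2\,{\rm Var}(\sqrt\xi)$. Applying (\ref{factor}) conditionally on $V$ gives $\kappa\le2$.

For the reverse inequality in the $L_1$ case, let $V$ be uniform on $\{-1,1\}$. Given $V$, let $\xi=1+V/2$ with probability $\eta$ and $\xi=1$ otherwise. The ratio in (\ref{kappa}) is $2(1-\eta)$.

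In the Hellinger case, let $V$ be Bernoulli with mean $\pi$. Given $V=1$, let $\xi=1+T/\eta$ with probability $\eta$ and $\xi=1$ otherwise. Given $V=0$, let $\xi=1-\pi T/(1-\pi)$. The event $V=0$ contributes 0 to the numerator of the ratio and $O(\pi^2)$ to its denominator. Letting $\pi\to0$ and then $\eta\to0$, the ratio tends to $1+(\sqrt{1+T}-1)^2/T$. This tends to 2 as $T\to\infty$.

For the last assertion, put $N_k=2^{6^k}$. When $N_k\le n<N_{k+1}$, use the histogram $\hat f_k$ with $2^k$ equal bins computed from the first $N_k$ observations. Let $f_k=E\hat f_k$ and $r_k=E\,D(f,\hat f_k)$. Both losses satisfy $|D(f,q)-D(f,q')|\le2\|q-q'\|_1^{1/2}$, and $E\|\hat f_k-f_k\|_1\le(2^k/N_k)^{1/2}$. Hence
$$
r_k\le D(f,f_k)+2(2^k/N_k)^{1/4}\to0.
$$
For $l>k$, applying (\ref{factor}) within each of the finer bins gives $D(f,f_l)\le2D(f,f_k)$. Jensen's inequality gives $D(f,f_k)\le r_k$. Since $N_{k+1}=N_k^6$,
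$$
\sup_{l>k}r_l\le2r_k+2(2^{k+1}/N_{k+1})^{1/4}=2r_k+o(1/N_k).
$$
Finally, choose a dyadic interval $J$ with $P=\int_Jf\in(0,1)$. Both losses are at least $(\int_Jq-P)^2$. So $r_k\ge P(1-P)/N_k$ for large $k$, and the result follows.
\end{proof}

The constant 2 also appears in a different $L_1$ problem, that of competing with the best member of a finite list of densities (Bousquet, Kane and Moran 2019).

\section{Bayes consistency}\label{cons}

Theorem \ref{main}(a) makes the expectation (\ref{expect}) negative whenever the risks are finite. Consistency requires control of the Bayes factor itself, and the variable $W$ in Lemma \ref{lemU} provides it.

Take $m=n$ and $r=s$, with $3\le r\le n/2$. Let $A$ be any estimator and let $M$ be as in Theorem \ref{main}(b). A split now specifies {\it ordered} training sets. Define
$$
\hat f_X=M_r(\,\cdot\,|\X_T),\qquad\hat f_{XY}=M_{2r}(\,\cdot\,|\X_T,\Y_T),
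$$
and define $\hat f_Y$ and $\hat f_{YX}$ by exchanging the two samples. The null model is $\hat f_0=(\hat f_{XY}+\hat f_{YX})/2$, and
$$
CVBF=\prod_{x\in\X_V}\frac{\hat f_X(x)}{\hat f_0(x)}\prod_{y\in\Y_V}\frac{\hat f_Y(y)}{\hat f_0(y)}.
$$
Following Merchant et al.\ (2020), we report a geometric mean $\overline{CVBF}$ over a collection of splits chosen independently of the data. We require the collection to be closed under interchanging the first two members of $\X_T$, and also under interchanging the first two members of $\Y_T$. One may use all splits, or as few as four.

\begin{theorem}\label{bayes}
In the setting just described, the following hold.
\begin{itemize}
\item[(a)] If $f\equiv g$, then
$$
P\Big(\log\overline{CVBF}>-\frac{n-r}{2r}\log\frac r2\Big)\le\frac C{\log(r/2)},
$$
where $C$ depends only on $\theta$. Thus $\overline{CVBF}\to0$ in probability as $r\to\infty$, uniformly over all densities $f$ and estimators $A$.
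\item[(b)] Suppose that $\int|f-g|>0$, and that $R_k(A,f)$ and $R_k(A,g)$ tend to 0. Then, as $r\to\infty$,
$$
\log\overline{CVBF}\ge(n-r)\big[\gamma-o_p(1)\big],\qquad\gamma=-2\log\frac{1+\int\sqrt{fg}}2>0.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Write $\nu=n-r$, and let $E_T$ denote expectation given the training data of a split. We repeatedly use the inequality $t_+\le e^t$.

(a) Decompose $\log CVBF=T_X+T_Y+T_0$, where
$$
T_X=\sum_{x\in\X_V}\log\frac{\hat f_X(x)}{\hat f_{XY}(x)},\qquad
T_0=\sum_{x\in\X_V}\log\frac{\hat f_{XY}(x)}{\hat f_0(x)}+\sum_{y\in\Y_V}\log\frac{\hat f_{YX}(y)}{\hat f_0(y)},
$$
and $T_Y$ is the analog of $T_X$. With $\mu=\int f\hat f_{XY}/\hat f_0$, we have $E_Te^{T_0}=[\mu(2-\mu)]^\nu\le1$, as in Turner, Ly and Gr\"unwald (2024). Hence $E(T_0)_+\le1$.

Let $\hat p_j$ be the incumbents computed from the sequence $(\X_T,\Y_T)$, which is a random sample from $f$. The estimate $\hat f_X$ uses $\hat p_{j(r)}$, and $\hat f_{XY}$ uses $\hat p_{j(2r)}$. By (\ref{tilt}), the average of $T_X$ over the interchange within $\X_T$ is
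$$
-\nu(\epsilon_r-\epsilon_{2r})+\sum_{j=j(r)+1}^{j(2r)}S_j,\qquad S_j=\sum_{x\in\X_V}\log\frac{\hat p_{j-1}(x)}{\hat p_j(x)}.
$$
Let $W_j$ be the variable of Lemma \ref{lemU} at stage $j$. Then $E_Te^{S_j/2}\le W_j^{\nu/2}$, and so
$$
E(S_j)_+\le E(S_j-\nu\log W_j)_++\nu E\log W_j\le2+\nu/b_j.
$$
The blocks grow geometrically, so the sum has a bounded number of terms, and in each of them $b_j\ge cr$ for some $c=c(\theta)>0$. Also $\nu\ge r$, and
$$
\epsilon_r-\epsilon_{2r}\ge\frac1{2r}\log\frac{(r+1)^2}{2r+1}\ge\frac{\log(r/2)}{2r}.
$$
The same argument applies to $T_Y$. Averaging over the splits gives
$$
\log\overline{CVBF}\le-\frac\nu r\log\frac r2+\Delta,\qquad\Delta\ge0,\quad E(\Delta)\le C\nu/r.
$$
Markov's inequality proves (a).

(b) Now write $\log CVBF=T_1+T_2$, where
\begin{eqnarray*}
T_1&=&\sum_{x\in\X_V}\log\frac{\hat f_X(x)}{f(x)}+\sum_{y\in\Y_V}\log\frac{\hat f_Y(y)}{g(y)},\\
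T_2&=&\sum_{x\in\X_V}\log\frac{f(x)}{\hat f_0(x)}+\sum_{y\in\Y_V}\log\frac{g(y)}{\hat f_0(y)}.
\end{eqnarray*}
Since $Ee^{T_1}\le1$, Theorem \ref{main}(b) gives
$$
E(-T_1)_+=E(T_1)_+-E(T_1)\le1+\nu\big[R_r(M,f)+R_r(M,g)\big]=o(\nu).
$$
By the arithmetic-geometric mean and Cauchy-Schwarz inequalities,
$$
E_Te^{-T_2/2}=\Big[\int\sqrt{f\hat f_0}\int\sqrt{g\hat f_0}\Big]^\nu\le\Big[\frac14\int(\sqrt f+\sqrt g)^2\Big]^\nu=e^{-\nu\gamma/2}.
$$
Therefore $E(\nu\gamma-T_2)_+\le2$. Convexity of $t\mapsto t_+$ now gives $E(\nu\gamma-\log\overline{CVBF})_+=o(\nu)$, which proves (b).
\end{proof}

The following remarks concern the scope of this result.
\begin{itemize}
\item[R1.] Part (a) requires no smoothness, no tail condition and no finiteness of risks. It allows the choice $r=\lfloor n/2\rfloor$.
\item[R2.] The guaranteed evidence in (a) comes from the tilt, which acts as a penalty on the separate estimates. When $r\sim n/2$ the penalty has order $\log n$, as in the Schwarz criterion. Any real gain from pooling adds to this evidence.
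\item[R3.] Theorem \ref{bayes} concerns the Bayes factor built from $M$. It is not a result about the original statistic of Merchant et al., in which bandwidths are integrated against the validation likelihood.
\end{itemize}

\section{Discussion}

Cross-validation Bayes factors rely on the principle that pooling improves a density estimate. In Kullback-Leibler loss the principle can be enforced for any estimator and all densities, at an additive cost whose order we have determined. In every other regular Csisz\'ar divergence it fails for every consistent estimator. The use of likelihood to score the validation data is thus an essential feature of the method: among these divergences, only the one it measures permits such a guarantee.

Our construction proves that monotonicity is attainable, and we have not studied its numerical performance. The estimator $M$ is not admissible, since (\ref{exact}) shows that removing the tilt lowers its risk by $\epsilon_n$. Theorem \ref{price} shows that a general conversion must pay a price of this order in some form. We do not know whether the conversion can be made both nonrandomized and symmetric in the observations.

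\section*{Appendix}

{\it Proof of Lemma \ref{lemS}.} The $i$th summand in (\ref{select}) is the conditional density of $Z_{i+1}$ given $Z_1,\ldots,Z_i$ under the joint density $\bar g=(K+1)^{-1}\sum_kg_k^{\otimes(b+1)}$. Convexity and the chain rule give, for each $k$,
$$
(b+1)E\,KL(f,S)\le KL\big(f^{\otimes(b+1)},\bar g\big)\le(b+1)KL(f,g_k)+\log(K+1).
$$
This is the assertion. \hfill$\Box$

\medskip\noindent
{\it Proof of Lemma \ref{lemU}.} Add an independent observation $Z_{b+1}$ from $f$, and put $L(w)=\prod_{i=1}^{b+1}p_w(Z_i)$. Let $U^{(i)}$ be the rule (\ref{update}) computed from all observations except $Z_i$. Then
$$
\frac1{U^{(i)}(Z_i)}=\frac{\int_0^1L(w)/p_w(Z_i)\,dw}{\int_0^1L(w)\,dw}.
$$
Since $p=p_w+(1-w)(p-q)$, integration by parts gives
$$
\sum_{i=1}^{b+1}\frac{p(Z_i)}{U^{(i)}(Z_i)}=b+1+\frac{\int_0^1(1-w)L'(w)\,dw}{\int_0^1L(w)\,dw}=b+2-\frac{L(0)}{\int_0^1L(w)\,dw}.
$$
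Each term on the left has expectation $E\int fp/U$. Hence $E\int fp/U\le(b+2)/(b+1)$. By symmetry the same bound holds for $q$, and therefore for every nonrandom mixture of $p$ and $q$.

Next, there is a nonrandom mixture $p_*$ such that
\begin{equation}\label{kkt}
\int f\,p_w/p_*\le1\quad\hbox{for all }w\in[0,1].
\end{equation}
This is the familiar property of a log-optimal portfolio (Bell and Cover 1980). To verify it, note that $\Gamma(w)=\int f(p-q)/p_w$ is finite and continuous on $(0,1)$, and that
$$
\int fp/p_w=1+(1-w)\Gamma(w),\qquad\int fq/p_w=1-w\Gamma(w).
$$
If $\Gamma$ has a zero $w_*$, take $p_*=p_{w_*}$. If $\Gamma>0$ throughout, take $p_*=p$; Fatou's lemma as $w\to1$ gives $\int fq/p\le1$. If $\Gamma<0$ throughout, take $p_*=q$ and argue in the same way.

By (\ref{kkt}) and the Cauchy-Schwarz inequality,
$$
\Big(\int f\sqrt{p_w/U}\Big)^2\le\int fp_*/U\quad\hbox{for all }w\in[0,1].
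$$
The densities $p$, $q$ and $U$ are all of the form $p_w$. Thus $W\le\int fp_*/U$, and $E(W)\le1+1/(b+1)$.

Finally, if $KL(f,p)<\infty$, Jensen's inequality gives
$$
KL(f,U)-KL(f,p)=2\int f\log\sqrt{p/U}\le\log W\le W-1.
$$
The same holds for $q$, and taking expectations completes the proof. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amari, S. (2009). $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes. {\it IEEE Transactions on Information Theory 55}, 4925--4931.
\item Banerjee, A., X. Guo, and H. Wang (2005). On the optimality of conditional expectation as a Bregman predictor. {\it IEEE Transactions on Information Theory 51}, 2664--2669.
\item Barron, A. R. (1987). Are Bayes rules consistent in information? In {\it Open Problems in Communication and Computation}, 85--91. Springer.
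\item Barron, A. R., L. Gy\"orfi, and E. C. van der Meulen (1992). Distribution estimation consistent in total variation and in two types of information divergence. {\it IEEE Transactions on Information Theory 38}, 1437--1454.
\item Bell, R. M. and T. M. Cover (1980). Competitive optimality of logarithmic investment. {\it Mathematics of Operations Research 5}, 161--166.
\item Bousquet, O., A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer (2022). Monotone learning. In {\it Conference on Learning Theory}.
\item Bousquet, O., D. Kane, and S. Moran (2019). The optimal approximation factor in density estimation. In {\it Conference on Learning Theory}.
\item Catoni, O. (1997). The mixture approach to universal model selection. Technical report, \'Ecole Normale Sup\'erieure.
\item Compton, S., G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
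\item Cover, T. M. (1991). Universal portfolios. {\it Mathematical Finance 1}, 1--29.
\item Devroye, L. (1983a). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. {\it Annals of Statistics 11}, 896--904.
\item Devroye, L. (1983b). On arbitrarily slow rates of global convergence in density estimation. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 62}, 475--483.
\item Devroye, L., L. Gy\"orfi, and G. Lugosi (1996). {\it A Probabilistic Theory of Pattern Recognition}. Springer.
\item Hall, P. (1987). On Kullback-Leibler loss and density estimation. {\it Annals of Statistics 15}, 1491--1519.
\item Hart, J. D. and T. Choi (2017). Nonparametric goodness of fit via cross-validation Bayes factors. {\it Bayesian Analysis 12}, 653--677.
\item Loog, M., T. Viering, and A. Mey (2019). Minimizers of the empirical risk and risk monotonicity. In {\it Advances in Neural Information Processing Systems 32}.
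\item Merchant, N., J. D. Hart, and T. Choi (2020). Use of cross-validation Bayes factors to test equality of two densities. arXiv:2003.06368.
\item Mhammedi, Z. (2021). Risk monotonicity in statistical learning. In {\it Advances in Neural Information Processing Systems 34}.
\item Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. {\it Journal of Machine Learning Research 23}.
\item Sellke, M. and S. Yin (2025). On learning-curve monotonicity for maximum likelihood estimators. arXiv preprint.
\item Turner, R. J., A. Ly, and P. D. Gr\"unwald (2024). Generic e-variables for exact sequential $k$-sample tests that allow for optional stopping. {\it Journal of Statistical Planning and Inference 230}.
\item Viering, T., A. Mey, and M. Loog (2019). Open problem: Monotonicity of learning. In {\it Conference on Learning Theory}.
\item Yang, Y. (2000). Mixing strategies for density estimation. {\it Annals of Statistics 28}, 75--87.
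\end{list}

\end{document}
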